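\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{mathtools,amssymb,amsthm,microtype,enumerate,accents}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathAccent{\wtilde}{\mathord}{largesymbols}{"65}
\DeclareMathOperator{\asymprank}{\underaccent{\wtilde}{R}}
\DeclareMathOperator{\rk}{R}
\DeclareMathOperator{\parts}{par}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\kron}{\boxtimes}
\newcommand{\unit}[1]{\langle #1\rangle}

\title{Every $n\times n\times n$ tensor has asymptotic rank at most $n^{\omega/\sqrt3}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

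\begin{document}
\maketitle

\begin{abstract}
The asymptotic rank of a tensor measures the cost of its large Kronecker powers. In 1988 Strassen bounded it by $n^{2\omega/3}$ for all $n\times n\times n$ tensors, where $\omega$ is the matrix multiplication exponent, by reducing an arbitrary tensor to matrix multiplication.

We prove the bound $n^{\omega/\sqrt3}$ over every field. More precisely, every $n\times n\times n$ tensor is an asymptotic restriction of $m\times m$ matrix multiplication once $m\geq n^{1/\sqrt3}$. Over the complex numbers, the recent bound $\omega\leq 9/4$ turns this into $n^{1.2991}$. This is below the $n^{4/3}$ that Strassen's reduction would give even if $\omega=2$.

We also prove that the reduction admits no small improvement: the best possible constant in it is either $1/\sqrt3$ or $1/2$. Hence the worst-case exponent of asymptotic rank is either exactly $\omega/2$, or lies between $2/\sqrt3$ and $\omega/\sqrt3$. We do not decide between the two cases.

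Both results come from a structure theorem for Strassen's asymptotic spectrum. A spectral point defines distances between the legs of a tensor. We show that new legs can be added until the legs form a metric space of non-positive curvature. The constant $1/\sqrt3$ is then the one in Fermat's problem for a Euclidean triangle.
\end{abstract}

\section{Introduction}

How large can the asymptotic rank $\asymprank(T)=\lim_{N\to\infty}\rk(T^{\kron N})^{1/N}$ of an $n\times n\times n$ tensor $T$ be? Ordinary tensor rank can be of order $n^2$. The asymptotic rank conjecture, in its form for all tensors \cite[Problem~15.5]{BCS97}, predicts that asymptotic rank is at most $n$. In between lies Strassen's bound $n^{2\omega/3}$ \cite{Str88}, which holds because every tensor can be reduced to matrix multiplication.

In this paper we give a better reduction, with $1/\sqrt3$ in place of $2/3$. We then show that the new constant is optimal unless a lossless reduction exists. We begin with some background.

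\subsubsection*{Worst-case asymptotic rank and matrix multiplication}

Fix a field, and let $\sigma$ be the smallest real number such that $\asymprank(T)\leq n^\sigma$ for all $n$ and all $n\times n\times n$ tensors $T$. Matrix multiplication itself and Strassen's bound give
\[
\omega/2\leq\sigma\leq 2\omega/3 .
\]
The starting point for this work is the paper of Christandl, Hoeberechts, Nieuwboer, Vrana and Zuiddam \cite{CHNVZ}. They proved that the tensors of a given format with asymptotic rank at most $r$ are the common zeros of finitely many polynomials, and deduced that the values of asymptotic rank are well-ordered. In their language, $\sigma$ determines for which $r$ there are no nonzero such polynomials left. They read Strassen's bound as saying that matrix multiplication is close to being complete for asymptotic rank. We ask exactly how close.

Kaski and Micha{\l}ek \cite{KM25} constructed explicit sequences of tensors that attain the worst-case exponent, and Lee \cite{Lee26} obtained numerical bounds in small formats. Alman and Li \cite{AL26} improved $n^{2\omega/3}$ by a lower-order term. Brand et al.\ \cite{BCK26} recast Strassen's argument in terms of graph tensors and extended it to higher order. We know of no published improvement of the exponent $2\omega/3$ as a function of $\omega$. With the bound $\omega\leq9/4$ over $\CC$ \cite{Ope26a}, it gives $\sigma\leq3/2$.

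\subsubsection*{Distances in the asymptotic spectrum}

Asymptotic rank is the maximum of the spectral points $F$ in Strassen's asymptotic spectrum $\Delta(\FF,k)$ (see Section~\ref{subsec:prelim}). Let $\unit n_{i,j}$ be the $n\times n$ identity matrix placed on legs $i$ and $j$. Then
\[
F(\unit n_{i,j})=n^{d_{ij}}
\]
for numbers $d_{ij}\in[0,1]$ that satisfy the triangle inequality. For $k=3$, the exponent $\omega$ is the largest possible perimeter $d_{12}+d_{13}+d_{23}$.

Bryant and Tupper \cite{BT26} develop this metric point of view. They report that a manuscript of OpenAI \cite{Ope26b} attaches tensor functionals to finite subsets of Euclidean space, and that it underlies a claimed lower bound for matrix multiplication. We know that manuscript only through their account, and none of our proofs use it. Our results are constraints that hold for \emph{every} spectral point.

\subsubsection*{New results}
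The following statements hold over every field.
\begin{itemize}
\item Every $n\times n\times n$ tensor has asymptotic rank at most $n^{\omega/\sqrt3}$. More generally, we reduce $3$-tensors of any format to rectangular matrix multiplication, with sizes read off from a picture in the Euclidean plane.
\item The best constant in the reduction to square matrix multiplication is either $1/2$ or $1/\sqrt3$. In particular, any bound $\sigma<2/\sqrt3$ would imply $\sigma=\omega/2$.
\item The distances of any spectral point, of any order, are realized in a CAT(0) space. Every point of that space gives an upper bound on the value of the spectral point at all tensors.
\end{itemize}

\subsection{Reduction to matrix multiplication}

\begin{theorem}\label{th:main}
Let $\FF$ be any field and let $T\in\FF^n\otimes\FF^n\otimes\FF^n$. Then $F(T)\leq F(\unit{n,n,n})^{1/\sqrt3}$ for every $F\in\Delta(\FF,3)$. Hence $T$ is an asymptotic restriction of $\unit{m,m,m}$ for every integer $m\geq n^{1/\sqrt3}$, and
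\[
\asymprank(T)\leq n^{\omega/\sqrt3}.
\]
\end{theorem}

Over $\CC$ this gives $\sigma\leq3\sqrt3/4<1.2991$, by \cite{Ope26a}. There is no hidden constant, so the theorem also applies to small formats. For example, every complex $3\times3\times3$ tensor has asymptotic rank less than $4.17$, where the bound $3+2^{\omega/3}$ of \cite{AL26} gives about $4.68$. Every $11\times11\times11$ tensor is an asymptotic restriction of $\unit{4,4,4}$.

Theorem~\ref{th:main} is the equilateral case of the following statement.

\begin{theorem}\label{th:plane}
Let $\FF$ be any field and let $T\in\FF^{n_1}\otimes\FF^{n_2}\otimes\FF^{n_3}$. Let $u_1,u_2,u_3$ be vectors in the Euclidean plane with
\[
\log n_1\leq|u_2-u_3|,\qquad \log n_2\leq|u_1-u_3|,\qquad \log n_3\leq|u_1-u_2|.
\]
Then every $F\in\Delta(\FF,3)$ satisfies
\[
F(T)\leq 2^{\,|u_1|\,d_{23}+|u_2|\,d_{13}+|u_3|\,d_{12}}.
\]
In particular, $T\lesssim\unit{m_1,m_2,m_3}$ whenever $\log m_i\geq|u_i|$ for $i=1,2,3$.
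\end{theorem}

When the origin is a corner of the triangle $u_1u_2u_3$, this is the elementary restriction that Strassen used. The theorem allows the origin to be anywhere.

\begin{proof}[Proof of Theorem~\ref{th:main}]
Take an equilateral triangle of side $\log n$ centered at the origin, so that $|u_i|=(\log n)/\sqrt3$. Apply Theorem~\ref{th:plane} and use $F(\unit{n,n,n})=n^{d_{12}+d_{13}+d_{23}}\leq n^\omega$. The remaining claims follow from Strassen's duality.
\end{proof}

In some formats Theorem~\ref{th:plane} determines the asymptotic rank of all concise tensors.

\begin{corollary}\label{cor:wide}
Let $\alpha\geq0$ be such that $\rk(\unit{N,N,\lfloor N^\alpha\rfloor})\leq N^{2+o(1)}$. If $m\geq n^{2/\sqrt{1+\alpha^2}}$, then every $n\times n\times m$ tensor has asymptotic rank at most $m$. In particular, every concise complex $n\times n\times m$ tensor with $m\geq n^{1.905}$ has asymptotic rank exactly $m$.
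\end{corollary}
\begin{proof}
The assumption gives $d_{23}+d_{13}+\alpha d_{12}\leq2$ for every spectral point. Put $\mu=\frac12\log m$ and apply Theorem~\ref{th:plane} with $u_1=(\mu,0)$, $u_2=(-\mu,0)$ and $u_3=(0,\alpha\mu)$. For the last claim, $\alpha=0.32$ is allowed by \cite{WXXZ24}, and the third flattening rank is a lower bound.
\end{proof}

\subsection{A gap for the worst-case exponent}

Let $c^*$ be the smallest real number such that $F(T)\leq F(\unit{n,n,n})^{c^*}$ for all $n$, all $n\times n\times n$ tensors $T$ and all $F\in\Delta(\FF,3)$. This is the optimal rate at which arbitrary tensors reduce to matrix multiplication. Flattening ranks show that $c^*\geq1/2$, and Theorem~\ref{th:main} says that $c^*\leq1/\sqrt3$. No value in between is possible.

\begin{theorem}\label{th:gap}
Over any field $\FF$, exactly one of the following holds.
\begin{enumerate}[\upshape(a)]
\item $c^*=1/2$ and $\sigma=\omega/2$.
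\item $c^*=1/\sqrt3$ and $2/\sqrt3\leq\sigma\leq\omega/\sqrt3$.
\end{enumerate}
If some $F\in\Delta(\FF,4)$ has $d_{14}+d_{23}>\max\{d_{12}+d_{34},\,d_{13}+d_{24}\}$, then {\upshape(b)} holds.
\end{theorem}

This is a discreteness phenomenon of the kind found in \cite{CHNVZ}, now for the worst-case exponent and with an explicit gap. Over $\CC$, for instance, $\sigma$ cannot lie strictly between $9/8$ and $2/\sqrt3\approx1.1547$. By the last sentence of the theorem, one spectral point whose four legs form a nondegenerate Euclidean square would show that the constant $1/\sqrt3$ in our reduction is best possible. We do not construct such a point here.

\subsection{Non-positive curvature}

A metric space is \emph{CAT(0)} if any two points $p,q$ are joined by a constant-speed geodesic $\gamma\colon[0,1]\to M$ such that
\begin{equation}\label{eq:cat}
d(o,\gamma(x))^2\leq(1-x)\,d(o,p)^2+x\,d(o,q)^2-x(1-x)\,d(p,q)^2
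\end{equation}
for all points $o$ and all $x\in[0,1]$. This is one of several equivalent definitions \cite{BH99}; we do not require completeness. In Euclidean space \eqref{eq:cat} is an equality.

\begin{theorem}\label{th:cat}
Let $\FF$ be any field, $k\geq2$ and $F\in\Delta(\FF,k)$. There are a CAT(0) space $(M,d)$ and points $p_1,\dots,p_k\in M$ with $d(p_i,p_j)=d_{ij}$, such that
\[
F(T)\leq\prod_{i=1}^k n_i^{\,d(o,p_i)}
\]
for every $o\in M$ and every $T\in\FF^{n_1}\otimes\dots\otimes\FF^{n_k}$.
\end{theorem}

To see why this helps, imagine an extra party at $o$ that knows $T$ and shares an identity matrix with each leg. It can produce $T$ by a single linear map. Strassen's argument puts this party at a corner of the triangle $p_1p_2p_3$, where it pays for two of the three sides. In a Euclidean triangle there is a point whose total distance to the corners is at most $1/\sqrt3$ times the perimeter, and the same is true in a CAT(0) space.

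The proof of Theorem~\ref{th:cat} has three steps. In Section~\ref{sec:extend} we add legs, so that the space of legs has geodesics and cones. In Section~\ref{sec:cross} we show that its tangent planes are Euclidean. As in \cite{CHNVZ}, the algebraic input is a short linear relation coming from a polynomial family of tensors. In Section~\ref{sec:curv} we obtain \eqref{eq:cat} by varying a geodesic inside a cone, and deduce Theorem~\ref{th:plane}. Section~\ref{sec:gap} proves Theorem~\ref{th:gap}.

\subsection{Tensor preliminaries}\label{subsec:prelim}

\paragraph{Restriction, flattenings, matrix multiplication.}
Throughout, $\FF$ is an arbitrary field and logarithms are to base $2$. We write $S\leq T$ if $S$ arises from $T$ by applying a linear map to each leg, $\kron$ for the Kronecker product, and $\unit r$ for the unit tensor of rank $r$. For a $4$-tensor $X$, the number $\rk_{12}(X)$ is the rank of the matrix with rows indexed by legs $1,2$ and columns by legs $3,4$. We define $\rk_{13}(X)$ likewise. A tensor is concise if each one-leg flattening has rank equal to the dimension of that leg. We label the matrix multiplication tensors by
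\[
\unit{m_1,m_2,m_3}=\unit{m_1}_{2,3}\kron\unit{m_2}_{1,3}\kron\unit{m_3}_{1,2}.
\]

\paragraph{Asymptotic spectrum.}
The set $\Delta(\FF,k)$ consists of the maps $F$ from $k$-tensors to $\RR_{\geq0}$ that are monotone under $\leq$, additive under $\oplus$, multiplicative under $\kron$, and have $F(\unit1)=1$. We write $S\lesssim T$, and call $S$ an asymptotic restriction of $T$, if $S^{\kron N}\leq\unit{2^{o(N)}}\kron T^{\kron N}$. Strassen's duality \cite{Str88} states that $S\lesssim T$ if and only if $F(S)\leq F(T)$ for all $F\in\Delta(\FF,k)$, and that $\asymprank(T)=\max_F F(T)$. Every $F\in\Delta(\FF,3)$ satisfies \cite{Str87,Str88}
\begin{equation}\label{eq:mm}
n^2\leq F(\unit{n,n,n})\leq n^\omega .
\end{equation}

\section{Adding legs to a spectral point}\label{sec:extend}

In this section we extend a spectral point to tensors with many more legs. We will not need additivity of the extension, so we work with a slightly larger class of functionals.

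\subsection{Subspectral points}

Let $P$ be a nonempty set, possibly infinite. A \emph{tensor over $P$} is an element of $\bigotimes_{p\in P}\FF^{n_p}$, where $n_p=1$ for all but finitely many $p$. Restrictions and Kronecker products are defined leg by leg, and tensors of the same format can be added. We write $\mathbf 1$ for the scalar $1$ in the format with all $n_p=1$.

A map $\pi\colon P\to Q$ turns a tensor $X$ over $P$ into a tensor $\pi_*X$ over $Q$, by grouping the legs in each fiber. Up to isomorphism, this operation preserves sums, Kronecker products and restrictions. It sends nonzero tensors to nonzero tensors. For a $k$-tensor $X$ and points $p_1,\dots,p_k\in P$, not necessarily distinct, we write $X[p_1,\dots,p_k]$ for the image of $X$ under $i\mapsto p_i$. We write $\unit n_{p,q}$ for the $n\times n$ identity matrix placed at $p,q$ in this way.

\begin{definition}[Subspectral point]
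A \emph{seminorm over $P$} is a map $U$ from tensors over $P$ to $\RR_{\geq0}$, with $U(0)=0$ and $U(\mathbf 1)=1$, such that
\begin{enumerate}[(i)]
\item $U(X)\leq U(Y)$ if $X\leq Y$,
\item $U(X+Y)\leq U(X)+U(Y)$ for $X,Y$ of the same format,
\item $U(X\kron Y)\leq U(X)\,U(Y)$.
\end{enumerate}
It is a \emph{subspectral point} if (iii) always holds with equality.
\end{definition}

A nonzero tensor $X$ restricts to $\mathbf 1$, so $1\leq U(X)\leq\rk(X)$. Every $F\in\Delta(\FF,k)$ is a subspectral point over $\{1,\dots,k\}$, because $X+Y\leq X\oplus Y$. For a subspectral point $G$ over $P$ we put
\[
d(p,q)=\log G(\unit2_{p,q}).
\]

\begin{lemma}\label{lem:star}
Let $G$ be a subspectral point over $P$.
\begin{enumerate}[\upshape(a)]
\item $G(\unit n_{p,q})=n^{d(p,q)}$ for all $n\geq 1$, and $d$ is a pseudometric with values in $[0,1]$.
\item If $X$ has format $n_1\times\dots\times n_k$, then $G(X[p_1,\dots,p_k])\leq\prod_i n_i^{d(p_i,o)}$ for every $o\in P$.
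\item If $X$ has format $n_1\times\dots\times n_4$ and $\rk_{12}(X)\leq r$, where $r\geq1$, then there is a tensor $X'$ of format $n_1\times n_2\times r$ such that for every $o\in P$,
\[
G(X[p_1,\dots,p_4])\leq G(X'[p_1,p_2,o])\;n_3^{d(o,p_3)}\,n_4^{d(o,p_4)}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The function $n\mapsto G(\unit n_{p,q})$ is monotone and multiplicative. Comparing $n^m$ with the two nearest powers of $2$, and letting $m$ grow, gives the formula in (a).

For (b), start from the Kronecker product of the tensors $\unit{n_i}_{p_i,o}$. On the $k$ factors placed at $o$, apply the linear form $e_{j_1}\otimes\dots\otimes e_{j_k}\mapsto X_{j_1,\dots,j_k}$. The result is $X[p_1,\dots,p_k]$. Taking for $X$ an identity matrix gives the triangle inequality. The other claims in (a) follow from $1\leq G\leq\rk$ on nonzero tensors.

For (c), write $X=\sum_{l=1}^r A_l\otimes B_l$, with $A_l$ on legs $1,2$ and $B_l$ on legs $3,4$, and let $X'=\sum_l A_l\otimes e_l$. Start from $X'[p_1,p_2,o]\kron\unit{n_3}_{o,p_3}\kron\unit{n_4}_{o,p_4}$, and apply at $o$ the linear form $e_l\otimes e_i\otimes e_j\mapsto(B_l)_{ij}$. The result is $X[p_1,\dots,p_4]$.
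\end{proof}

\subsection{Extension to step functions}

Let $P^*$ be the set of functions $\xi\colon[0,1)\to P$ that are constant on each part of some partition of $[0,1)$ into finitely many half-open intervals. We identify $P$ with the constant functions, so that tensors over $P$ are also tensors over $P^*$.

\begin{lemma}\label{lem:extend}
Every subspectral point $G$ over $P$ extends to a subspectral point over $P^*$ such that
\begin{equation}\label{eq:step}
d(\xi,\xi')\leq\int_0^1 d(\xi(z),\xi'(z))\,dz\qquad\text{for all }\xi,\xi'\in P^*.
\end{equation}
\end{lemma}

Geometric means of spectral points are studied in \cite{VZ26}, and spectral points lying below a submultiplicative functional in \cite{ALP26}. The minimality argument below is modeled on the classical proof that a Banach ring has a multiplicative seminorm \cite{Ber90}.

\begin{proof}
For $z\in[0,1)$ let $\pi_z\colon P^*\to P$ be evaluation at $z$. Define $\Gamma(0)=0$ and, for $X\neq0$,
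\[
\log\Gamma(X)=\int_0^1\log G\bigl((\pi_z)_*X\bigr)\,dz.
\]
The integrand is a step function. The map $\Gamma$ is monotone and multiplicative, and it agrees with $G$ on tensors over $P$. It need not be subadditive, so we put
\[
U_0(X)=\inf\Bigl\{\sum_i\Gamma(X_i): X=\sum_i X_i\Bigr\},
\]
where the sums are finite and the $X_i$ have the format of $X$. Decompositions can be restricted, added and multiplied, so $U_0$ satisfies (i)--(iii). If $X$ is a tensor over $P$, then so are the $X_i$, and subadditivity of $G$ gives $U_0(X)=G(X)$. Thus $U_0$ is a seminorm that extends $G$, and $U_0\leq\Gamma$.

Let $\mathcal U$ be the set of seminorms over $P^*$ that extend $G$ and are at most $U_0$. The pointwise infimum of a nonempty chain in $\mathcal U$ lies in $\mathcal U$. By Zorn's lemma, $\mathcal U$ has a minimal element $U$. We show that $U$ is multiplicative. Then \eqref{eq:step} is the inequality $U\leq\Gamma$ at the tensor $\unit2_{\xi,\xi'}$.

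First let $\widetilde U(X)=\lim_m U(X^{\kron m})^{1/m}$. This map is monotone and submultiplicative, extends $G$, and is at most $U$. Given $X,Y$ and $\eps>0$, there is a constant $C$ with $U(X^{\kron j})\leq C(\widetilde U(X)+\eps)^j$ for all $j\geq0$, and the same for $Y$. Expanding the power gives
\[
U\bigl((X+Y)^{\kron m}\bigr)\leq\sum_{j=0}^m\binom mj U(X^{\kron j})\,U(Y^{\kron(m-j)})\leq C^2\bigl(\widetilde U(X)+\widetilde U(Y)+2\eps\bigr)^m.
\]
So $\widetilde U$ is subadditive and lies in $\mathcal U$. By minimality $\widetilde U=U$, and hence $U(X^{\kron m})=U(X)^m$ for all $X$ and $m$.

Next, for a nonzero tensor $S$ over $P^*$, let
\[
U_S(X)=\lim_{m\to\infty}\frac{U(S^{\kron m}\kron X)}{U(S)^m}.
\]
The sequence is non-increasing, so the limit exists and $U_S\leq U$. Properties (i) and (ii) pass to the limit. Property (iii) follows from $U(S^{\kron2m}\kron X\kron Y)\leq U(S^{\kron m}\kron X)\,U(S^{\kron m}\kron Y)$. The previous paragraph gives $U_S(\mathbf 1)=1$. So $U_S$ is a seminorm. Whenever $U_S$ extends $G$, minimality gives $U_S=U$, and therefore
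\begin{equation}\label{eq:mult}
U(S\kron X)=U(S)\,U(X)\quad\text{for all }X.
\end{equation}
If $S$ is a tensor over $P$, then $U_S$ extends $G$ because $G$ is multiplicative. So \eqref{eq:mult} holds for these $S$. Now let $S$ be arbitrary and let $Y$ be a tensor over $P$. By the case just proved, $U(S^{\kron m}\kron Y)=U(S^{\kron m})\,G(Y)=U(S)^m\,G(Y)$. So $U_S$ extends $G$, and \eqref{eq:mult} holds for all $S$.
\end{proof}

We now iterate. Given a subspectral point $G$ over $P_0$, put $P_{l+1}=P_l^*$ and extend $G$ at every step. Let
\[
M=\bigcup_{l\geq0}P_l .
\]
Each tensor over $M$ is a tensor over some $P_l$, so we obtain a subspectral point over $M$, which we again call $G$. We call $(M,d)$ a \emph{hull} of the original point. By a \emph{geodesic of length $\ell$} in $M$ we mean a map $\gamma\colon[0,1]\to P_l$, for some $l$, with $d(\gamma(x),\gamma(x'))=\ell\,|x-x'|$.

\begin{corollary}\label{cor:cone}
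For every $l$ and $o\in P_l$ there is a map $c_o\colon[0,1]\times P_l\to P_{l+1}$ with $c_o(0,p)=o$, $c_o(1,p)=p$ and
\[
d(c_o(t,p),c_o(t',p))=|t-t'|\,d(o,p),\qquad d(c_o(t,p),c_o(t,q))\leq t\,d(p,q).
\]
In particular, any two points of $M$ are joined by a geodesic.
\end{corollary}
\begin{proof}
Let $c_o(t,p)$ be the step function equal to $p$ on $[0,t)$ and to $o$ on $[t,1)$. By \eqref{eq:step}, both relations hold with $\leq$. The first must be an equality, since otherwise the triangle inequality along $t\mapsto c_o(t,p)$ would give $d(o,p)<d(o,p)$.
\end{proof}

\section{Tangent planes are Euclidean}\label{sec:cross}

The upper bound in \eqref{eq:step} is an $\ell_1$-type distance, and on its own it gives no more than Strassen's bound. In this section we use subadditivity to show that the true distance is much more constrained.

\subsection{Decomposing two crossing identity matrices}

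Place legs $1,2,4,3$ in this order on the corners of a square. The tensor $\unit n_{1,4}\kron\unit{n'}_{2,3}$ consists of the two diagonals, and both $\rk_{12}$ and $\rk_{13}$ equal $nn'$. We write it as a short sum of tensors for which one of these ranks is much smaller.

For $n=n'$, such decompositions give sum-of-squares composition formulas. Hrube\v s \cite{Hru24} found formulas of size $O(n^{1.62})$, and the exponent $\sqrt2$ is obtained by such a decomposition in \cite[Theorem~35]{Ring26}. We took the idea of counting integer partitions from that result, and claim no novelty for the equal-size case. We need unequal sizes and the whole trade-off between the two ranks, so we give a complete proof. The generating function is a form of the four-point function of a free boson, but no background on this is needed.

Let $\parts(h)$ be the number of partitions of $h$.

\begin{lemma}\label{lem:identity}
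Let $h,h'\geq0$ be integers and $e=2(h+h')$. Over any field there is a decomposition
\[
\unit{\parts(h)}_{1,4}\kron\unit{\parts(h')}_{2,3}=\sum_{j=0}^{e}\Psi_j
\]
with $\rk_{12}(\Psi_j)\leq(j+1)^2\parts(j)$ and $\rk_{13}(\Psi_j)\leq(e-j+1)^2\parts(e-j)$.
\end{lemma}
\begin{proof}
Let $X_1,\dots,X_4$ be disjoint sets of $D\geq\max\{h,h',1\}$ variables each. The symmetric polynomials of degree $h$ in $D$ variables form a free $\ZZ$-module $\Lambda_h$ of rank $\parts(h)$. The monomial symmetric polynomials $m_\lambda$ form a basis of it, and so do the products $e_\lambda$ of elementary symmetric polynomials. We use the dual Cauchy identity \cite[Chapter~I, \S4]{Mac95}
\begin{equation}\label{eq:cauchy}
\prod_{i,j}(1-y\,\xi_i\eta_j)=\sum_\nu(-y)^{|\nu|}\,m_\nu(\xi)\,e_\nu(\eta),
\end{equation}
a polynomial identity over $\ZZ$ in which $\nu$ runs over partitions.

Let $x,y$ be two more indeterminates. Define power series in $a,b$ over $\ZZ[x,y]$ by
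\begin{align*}
\kappa_{14}=\kappa_{23}&=1-xy\,ab,\\
\kappa_{12}=\kappa_{34}&=\frac{1+xa+xb+xy\,ab}{(1+xa)(1+xb)},\\
\kappa_{13}=\kappa_{24}&=\frac{1+ya+yb+xy\,ab}{(1+ya)(1+yb)},
\end{align*}
and put
\[
\Psi(x,y)=\prod_{1\leq i<j\leq4}\ \prod_{a\in X_i,\,b\in X_j}\kappa_{ij}(a,b).
\]
This series is symmetric in each $X_i$. The coefficient of a monomial of total degree $m$ in the variables of $X_1,\dots,X_4$ is a homogeneous polynomial of degree $m$ in $x,y$, since this holds for each factor. So the component of $\Psi(x,y)$ of multidegree $(h,h',h',h)$ has the form
\[
\sum_{j=0}^e x^{e-j}y^j\,\Psi_j,\qquad\Psi_j\in\Lambda_h\otimes\Lambda_{h'}\otimes\Lambda_{h'}\otimes\Lambda_h .
\]

At $x=y=1$, the series $\kappa_{12},\kappa_{34},\kappa_{13},\kappa_{24}$ all equal $1$. Hence \eqref{eq:cauchy} gives
\[
\sum_j\Psi_j=(-1)^{h+h'}\Bigl(\sum_{|\lambda|=h}m_\lambda(X_1)\,e_\lambda(X_4)\Bigr)\Bigl(\sum_{|\mu|=h'}m_\mu(X_2)\,e_\mu(X_3)\Bigr).
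\]
In suitable $\ZZ$-bases this is $\unit{\parts(h)}_{1,4}\kron\unit{\parts(h')}_{2,3}$.

To bound $\rk_{12}(\Psi_j)$, set $x=1$ and work with power series in $y$ as well. Put
\[
\varphi(a)=a\quad\text{for }a\in X_1\cup X_4,\qquad\varphi(a)=-\frac{1+a}{1+ya}\quad\text{for }a\in X_2\cup X_3 .
\]
Clearing denominators shows that
\[
1-y\,\varphi(a)\varphi(b)=
\begin{cases}
\kappa_{14}(a,b)&a\in X_1,\ b\in X_4,\\
(1+ya)\,\kappa_{13}(a,b)&a\in X_1,\ b\in X_3,\\
(1+yb)\,\kappa_{24}(a,b)&a\in X_2,\ b\in X_4,\\[2pt]
\dfrac{1-y}{(1+ya)(1+yb)}\,\kappa_{23}(a,b)&a\in X_2,\ b\in X_3.
\end{cases}
\]
Each extra factor is invertible over $\ZZ$ and is a product of series that involve only one of $a,b$. Therefore
\[
\Psi(1,y)=A\cdot B\cdot\prod_{a\in X_1\cup X_2}\ \prod_{b\in X_3\cup X_4}\bigl(1-y\,\varphi(a)\varphi(b)\bigr)
\]
for some $A\in\ZZ[[y,X_1,X_2]]$ and $B\in\ZZ[[y,X_3,X_4]]$. By \eqref{eq:cauchy}, this equals $\sum_\nu y^{|\nu|}A_\nu B_\nu$, with $A_\nu$ and $B_\nu$ in the same two rings. A partition $\nu$ contributes to the coefficient of $y^j$ only if $|\nu|\leq j$. It then contributes at most $j+1$ products of a series in $X_1,X_2$ with a series in $X_3,X_4$. The component of multidegree $(h,h',h',h)$ of such a product is again such a product. There are at most $(j+1)\parts(j)$ partitions with $|\nu|\leq j$, so $\rk_{12}(\Psi_j)\leq(j+1)^2\parts(j)$. All these identities are over $\ZZ$, so they hold over every field.

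Finally, $\Psi$ is unchanged if we exchange $x$ with $y$ and $X_2$ with $X_3$. This gives $\rk_{13}(\Psi_j)=\rk_{12}(\Psi_{e-j})$.
\end{proof}

Call a quadruple $(a,b,s,t)$ of nonnegative reals \emph{feasible} if $s^2+t^2\geq2(a^2+b^2)$.

\begin{corollary}\label{cor:split}
Let $(a,b,s,t)$ be feasible. For $L\to\infty$ there are integers $n=2^{aL+o(L)}$ and $n'=2^{bL+o(L)}$, and tensors $Y,Z$ of format $n\times n'\times n'\times n$, such that
\[
\unit n_{1,4}\kron\unit{n'}_{2,3}=Y+Z,\qquad\rk_{12}(Y)\leq2^{sL+o(L)},\qquad\rk_{13}(Z)\leq2^{tL+o(L)}.
\]
\end{corollary}
\begin{proof}
By Hardy and Ramanujan \cite{HR18}, $\log\parts(h)=(C+o(1))\sqrt h$ for a constant $C>0$. Put $H=(L/C)^2$ and apply Lemma~\ref{lem:identity} with $h=\lfloor a^2H\rfloor$ and $h'=\lfloor b^2H\rfloor$. Let $Y$ be the sum of the $\Psi_j$ with $j\leq s^2H$, and let $Z$ be the sum of the others. Since $e\leq(s^2+t^2)H$, the terms of $Z$ have $e-j\leq t^2H$. There are $O(L^2)$ terms in total.
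\end{proof}

\begin{lemma}[Crossing inequality]\label{lem:cross}
Let $G$ be a subspectral point over $P$, let $(a,b,s,t)$ be feasible, and let $p_1,\dots,p_4,q,q',o\in P$. Then $a\,d(p_1,p_4)+b\,d(p_2,p_3)\leq\max\{W,W'\}$, where
\begin{align*}
W&=a\,d(p_1,q)+b\,d(p_2,q)+s\,d(q,o)+b\,d(o,p_3)+a\,d(o,p_4),\\
W'&=a\,d(p_1,q')+b\,d(p_3,q')+t\,d(q',o)+b\,d(o,p_2)+a\,d(o,p_4).
\end{align*}
\end{lemma}
\begin{proof}
Place the identity of Corollary~\ref{cor:split} at $p_1,\dots,p_4$ and apply $G$. This gives
\begin{equation}\label{eq:YZ}
n^{d(p_1,p_4)}\,(n')^{d(p_2,p_3)}\leq G(Y[p_1,\dots,p_4])+G(Z[p_1,\dots,p_4]).
\end{equation}
Apply Lemma~\ref{lem:star}(c) to $Y$, and then Lemma~\ref{lem:star}(b) with center $q$ to the resulting $3$-tensor. This bounds the first summand by $2^{WL+o(L)}$. Exchanging legs $2$ and $3$, the second summand is at most $2^{W'L+o(L)}$. Take logarithms, divide by $L$, and let $L\to\infty$.
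\end{proof}

\subsection{The parallelogram law}

Let $f$ be a Lipschitz map from a rectangle in $\RR^2$ to a pseudometric space $(P,d)$. A seminorm $\|\cdot\|$ on $\RR^2$, in the usual sense, is a \emph{metric differential} of $f$ at an interior point $z$ if
\[
d(f(z+v),f(z+w))=\|v-w\|+o(|v|+|w|)\qquad\text{as }v,w\to0.
\]
Kirchheim's theorem \cite[Theorem~2]{Kir94} states that a metric differential exists at almost every $z$. It is formulated for maps from $\RR^n$ to a metric space. To apply it here, compose $f$ with the nearest-point retraction onto the rectangle and identify points at distance zero.

\begin{lemma}\label{lem:euclid}
Let $G$ be a subspectral point over $P$, and let $\|\cdot\|$ be a metric differential of a Lipschitz map from a rectangle to $(P,d)$. Then $\|\cdot\|^2$ is a quadratic form.
\end{lemma}
\begin{proof}
The crossing inequality is homogeneous in the distances. Apply it to points of the form $f(z+\eps v)$, divide by $\eps$, and let $\eps\to0$. This shows that it holds in $(\RR^2,\|\cdot\|)$.

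If $\|\cdot\|$ is not a norm, then it is the absolute value of a linear form and we are done. Otherwise let $\|\cdot\|_*$ be the dual norm, and let $\mathcal D$ be the set of derivatives of $\|\cdot\|$ at its points of differentiability. These points are dense, and the derivative $\phi$ at $v$ satisfies $\|\phi\|_*=1$ and $\phi(v)=\|v\|$. So $\sup_{\phi\in\mathcal D}\phi(v)=\|v\|$ for all $v$, which means that the closed convex hull of $\mathcal D$ is the dual unit ball.

Fix $a,b>0$. We claim that
\begin{equation}\label{eq:para}
\|\phi+\psi\|_*^2+\|\phi-\psi\|_*^2\leq2(a^2+b^2)\qquad\text{for all }\phi\in a\mathcal D,\ \psi\in b\mathcal D.
\end{equation}
If $\phi=\pm\psi$, then $a=b$ and equality holds. So if the claim fails, both norms on the left are positive, and there is a feasible quadruple $(a,b,s,t)$ with $s<\|\phi+\psi\|_*$ and $t<\|\phi-\psi\|_*$. Choose $w,w'$ of norm one with $(\phi+\psi)(w)>s$ and $(\phi-\psi)(w')>t$. Let $\phi/a$ and $\psi/b$ be the derivatives of the norm at $v$ and $v'$. For small $\eps>0$ take
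\[
p_1=v,\quad p_4=-v,\quad p_2=v',\quad p_3=-v',\quad o=0,\quad q=\eps w,\quad q'=\eps w'.
\]
The left side of the crossing inequality is $K=2a\|v\|+2b\|v'\|$, while
\[
W=K-\eps\bigl((\phi+\psi)(w)-s\bigr)+o(\eps),\qquad W'=K-\eps\bigl((\phi-\psi)(w')-t\bigr)+o(\eps).
\]
Both are less than $K$ for small $\eps$, a contradiction. This proves \eqref{eq:para}.

The left side of \eqref{eq:para} is convex and continuous in $(\phi,\psi)$. So \eqref{eq:para} extends to all $\phi,\psi$ with $\|\phi\|_*\leq a$ and $\|\psi\|_*\leq b$. As $a,b$ were arbitrary,
\[
\|\phi+\psi\|_*^2+\|\phi-\psi\|_*^2\leq2\|\phi\|_*^2+2\|\psi\|_*^2\qquad\text{for all }\phi,\psi .
\]
Substituting $\phi+\psi$ and $\phi-\psi$ for $\phi$ and $\psi$ gives the reverse inequality. Thus $\|\cdot\|_*$ obeys the parallelogram law. By the Jordan--von Neumann theorem it comes from an inner product, and hence so does $\|\cdot\|$.
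\end{proof}

\section{Non-positive curvature and asymptotic rank}\label{sec:curv}

Throughout this section, $(M,d)$ is a hull of a subspectral point. We combine the cones of Corollary~\ref{cor:cone} with Lemma~\ref{lem:euclid} to prove \eqref{eq:cat}. The argument is a variational form of Alexandrov's method of unfolding a cone into the plane.

\subsection{The cone over a geodesic}

Let $\gamma$ be a geodesic of length $\ell$ and let $o\in M$. Choose $l$ such that $P_l$ contains $o$ and the image of $\gamma$. With $c_o$ as in Corollary~\ref{cor:cone}, define
\[
r(x)=d(o,\gamma(x)),\qquad f(t,x)=c_o(t,\gamma(x))\qquad(0\leq t,x\leq1).
\]
Both $r$ and $f$ are Lipschitz.

\begin{lemma}\label{lem:length}
At almost every $(t,x)$, the metric differential of $f$ has the form
\begin{equation}\label{eq:form}
\|(v_1,v_2)\|^2=\bigl(r(x)\,v_1+t\,r'(x)\,v_2\bigr)^2+\beta(t,x)\,v_2^2,\qquad0\leq\beta(t,x)\leq t^2\bigl(\ell^2-r'(x)^2\bigr).
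\end{equation}
For every Lipschitz function $\tau\colon[0,1]\to(0,1]$,
\begin{equation}\label{eq:length}
d\bigl(f(\tau(0),0),f(\tau(1),1)\bigr)\leq\int_0^1\sqrt{\bigl((\tau r)'\bigr)^2+\tau^2\bigl(\ell^2-(r')^2\bigr)}\;dx .
\end{equation}
If $\beta=0$ almost everywhere, then the second summand under the root can be omitted.
\end{lemma}
\begin{proof}
Call an interior point $(t,x)$ good if $f$ has a metric differential there and $r$ is differentiable at $x$. Almost all points are good. At a good point, $\|\cdot\|^2$ is a quadratic form by Lemma~\ref{lem:euclid}, and Corollary~\ref{cor:cone} gives
\[
\|(1,0)\|=r(x),\qquad\|(0,1)\|\leq t\ell .
\]
The function $d(o,\cdot)$ is $1$-Lipschitz, and $d(o,f(t,x))=t\,r(x)$. Differentiating gives $|rv_1+tr'v_2|\leq\|(v_1,v_2)\|$. So the quadratic form $\|(v_1,v_2)\|^2-(rv_1+tr'v_2)^2$ is positive semidefinite. It vanishes at $(1,0)$, so it equals $\beta v_2^2$ for some $\beta\geq0$. Evaluating at $(0,1)$ gives the upper bound on $\beta$.

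For $\lambda\in(0,1)$ consider the curve $g_\lambda(x)=f(\lambda\tau(x),x)$. By Fubini's theorem, for almost every $\lambda$ the point $(\lambda\tau(x),x)$ is good for almost every $x$. Fix such a $\lambda$. The function $x\mapsto d(g_\lambda(0),g_\lambda(x))$ is Lipschitz. At almost every $x$ its derivative is at most $\|(\lambda\tau'(x),1)\|$, with the metric differential taken at $(\lambda\tau(x),x)$. By \eqref{eq:form},
\[
d(g_\lambda(0),g_\lambda(1))\leq\int_0^1\sqrt{\lambda^2\bigl((\tau r)'\bigr)^2+\beta(\lambda\tau(x),x)}\;dx .
\]
Insert the bound on $\beta$ and let $\lambda\to1$ to obtain \eqref{eq:length}. If $\beta=0$ almost everywhere, include this condition in the definition of a good point.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cat}]
Let $(M,d)$ be a hull of $F$, and let $p_i=i\in P_0$. The bound on $F(T)$ is Lemma~\ref{lem:star}(b), and geodesics exist by Corollary~\ref{cor:cone}. It remains to prove \eqref{eq:cat} for every geodesic $\gamma$ and every $o\in M$. Afterwards we identify points at distance zero.

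If $\ell=0$, then $r$ is constant and \eqref{eq:cat} is clear. Let $\ell>0$, and let $\eta\geq0$ be a smooth function with compact support in $(0,1)$. Apply \eqref{eq:length} with $\tau=1-\eps\eta$, for small $\eps>0$. The left side is $d(\gamma(0),\gamma(1))=\ell$. The expression under the root is
\[
\tau^2\ell^2+2\tau\tau'rr'+(\tau')^2r^2=\ell^2-2\eps\,(\eta\ell^2+\eta'rr')+O(\eps^2),
\]
uniformly for almost every $x$. Hence
\[
\ell\leq\ell-\frac\eps\ell\int_0^1(\eta\ell^2+\eta'rr')\,dx+O(\eps^2),
\]
so the integral is at most zero. For $w(x)=r(x)^2-\ell^2x^2$, integration by parts gives
\[
\int_0^1\eta''w\,dx=-\int_0^1\eta'\,(2rr'-2\ell^2x)\,dx=-2\int_0^1(\eta'rr'+\eta\ell^2)\,dx\geq0 .
\]
This holds for all such $\eta$, so the continuous function $w$ is convex. The inequality $w(x)\leq(1-x)\,w(0)+x\,w(1)$ is exactly \eqref{eq:cat}.
\end{proof}

\subsection{Choosing the center}

The next lemma is a standard property of CAT(0) spaces. We include the short proof.

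\begin{lemma}\label{lem:variance}
Let $p_1,\dots,p_k$ be points of a CAT(0) space, and let $\alpha_1,\dots,\alpha_k>0$ sum to $1$. There is a point $o$ with
\[
\sum_i\alpha_i\,d(o,p_i)^2\leq\sum_{i<j}\alpha_i\alpha_j\,d(p_i,p_j)^2 .
\]
\end{lemma}
\begin{proof}
We use induction on $k$. For $k=1$ take $o=p_1$. Otherwise put $\theta=1-\alpha_1$, and let $q$ be the point given by the lemma for $p_2,\dots,p_k$ with weights $\alpha_j/\theta$. Let $o$ be the point at parameter $\alpha_1$ on the geodesic from $q$ to $p_1$, and put $D=d(q,p_1)$. Then $d(o,p_1)=\theta D$, and for $j\geq2$, inequality \eqref{eq:cat} gives
\[
d(o,p_j)^2\leq\theta\,d(q,p_j)^2+\alpha_1\,d(p_1,p_j)^2-\alpha_1\theta D^2 .
\]
In the weighted sum the terms with $D^2$ cancel, leaving
\[
\sum_i\alpha_i\,d(o,p_i)^2\leq\theta\sum_{j\geq2}\alpha_j\,d(q,p_j)^2+\sum_{j\geq2}\alpha_1\alpha_j\,d(p_1,p_j)^2 .
\]
By the choice of $q$, the first term on the right is at most $\sum_{2\leq i<j}\alpha_i\alpha_j\,d(p_i,p_j)^2$.
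\end{proof}

\begin{corollary}\label{cor:order-k}
Let $F\in\Delta(\FF,k)$, let $T\in\FF^{n_1}\otimes\dots\otimes\FF^{n_k}$ be nonzero, and let $\alpha_1,\dots,\alpha_k>0$ sum to $1$. Then
\[
\bigl(\log F(T)\bigr)^2\leq\Bigl(\sum_i\frac{(\log n_i)^2}{\alpha_i}\Bigr)\Bigl(\sum_{i<j}\alpha_i\alpha_j\,d_{ij}^2\Bigr).
\]
\end{corollary}
\begin{proof}
By Theorem~\ref{th:cat}, $0\leq\log F(T)\leq\sum_i d(o,p_i)\log n_i$. Take $o$ from Lemma~\ref{lem:variance} and apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:plane}]
We may assume $T\neq0$. In this proof, $j$ and $k$ denote the two elements of $\{1,2,3\}$ other than $i$. Choose real numbers $w_i>|u_i|$ and $\delta_i>d_{jk}$, and put
\[
b_i=\frac{\delta_i}{w_i},\qquad B=b_1+b_2+b_3,\qquad\Pi=b_1b_2b_3,\qquad S=\sum_i w_i\delta_i=\sum_i b_iw_i^2 .
\]
We apply Corollary~\ref{cor:order-k} with $\alpha_i=b_i/B$. In the Euclidean plane,
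\[
\sum_i b_jb_k\,|u_j-u_k|^2=B\sum_i b_i|u_i|^2-\Bigl|\sum_i b_iu_i\Bigr|^2\leq BS .
\]
So the first factor in Corollary~\ref{cor:order-k} satisfies
\[
\sum_i\frac{(\log n_i)^2}{\alpha_i}\leq\frac B\Pi\sum_i b_jb_k\,|u_j-u_k|^2\leq\frac{B^2S}{\Pi}.
\]
The second factor satisfies
\[
\sum_i\alpha_j\alpha_k\,d_{jk}^2\leq\frac1{B^2}\sum_i b_jb_k\,b_i^2w_i^2=\frac{\Pi S}{B^2}.
\]
Multiplying gives $\log F(T)\leq S$. Let $w_i\to|u_i|$ and $\delta_i\to d_{jk}$. The asymptotic restriction follows from Strassen's duality.
\end{proof}

\section{The gap between the two constants}\label{sec:gap}

In this section we prove Theorem~\ref{th:gap}. A reduction with a constant below $1/\sqrt3$ turns out to be incompatible with the Euclidean plane. It therefore forces all tangent planes to degenerate, and then every hull behaves like a tree.

\subsection{A better constant excludes the Euclidean plane}

\begin{lemma}\label{lem:noplane}
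Suppose $c^*<1/\sqrt3$. Let $G$ be a subspectral point over $P$. Then no metric differential of a Lipschitz map from a rectangle to $(P,d)$ is a norm.
\end{lemma}
\begin{proof}
Let $T$ be an $m\times m\times m$ tensor, and let $i,j$ be positive integers with $i/j\geq c^*$. Strassen's duality gives $T^{\kron jN}\leq\unit{2^{o(N)}}\kron\unit{m,m,m}^{\kron iN}$. Place both sides at points $p_1,p_2,v\in P$ and apply $G$. Letting $N\to\infty$ and then $i/j\to c^*$, we get
\begin{equation}\label{eq:cstar}
G(T[p_1,p_2,v])\leq m^{\,c^*\,(d(p_1,p_2)+d(p_1,v)+d(p_2,v))}.
\end{equation}

Now fix $s\in(1,2)$ and put $t=\sqrt{4-s^2}<\sqrt3$. The quadruple $(1,1,s,t)$ is feasible. Return to \eqref{eq:YZ}, and bound the summand for $Z$ as before. For the summand for $Y$, apply Lemma~\ref{lem:star}(c) at the point $v$. The resulting $3$-tensor has all dimensions at most $2^{sL+o(L)}$, and we bound it by \eqref{eq:cstar}. Letting $L\to\infty$ shows that all $p_1,\dots,p_4,v,q',o\in P$ satisfy
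\begin{equation}\label{eq:variant}
d(p_1,p_4)+d(p_2,p_3)\leq\max\{V,W'\},
\end{equation}
where $W'$ is as in Lemma~\ref{lem:cross} with $a=b=1$, and
\[
V=c^*s\,\bigl(d(p_1,p_2)+d(p_1,v)+d(p_2,v)\bigr)+d(v,p_3)+d(v,p_4).
\]

Suppose that some metric differential is a norm. It is Euclidean by Lemma~\ref{lem:euclid}. Since \eqref{eq:variant} is homogeneous in the distances, it then holds in the Euclidean plane. Let $p_1,p_2,v$ be the corners of an equilateral triangle on the unit circle. For $R>0$ and small $\eps>0$, take
\[
p_4=-Rp_1,\qquad p_3=-Rp_2,\qquad o=0,\qquad q'=\eps\,(p_1-p_2)/\sqrt3 .
\]
The left side of \eqref{eq:variant} is $2+2R$. We have $W'=2+2R-\eps(\sqrt3-t)+o(\eps)$, which is less than $2+2R$ for small $\eps$. Therefore
\[
2+2R\leq V=3\sqrt3\,c^*s+2\sqrt{R^2-R+1}.
\]
Letting $R\to\infty$ gives $3\leq3\sqrt3\,c^*s$. Letting $s\to1$ gives $c^*\geq1/\sqrt3$, a contradiction.
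\end{proof}

\subsection{Degenerate tangent planes give tripods}

\begin{lemma}\label{lem:tripod}
Suppose $c^*<1/\sqrt3$. Let $(M,d)$ be a hull of a subspectral point, let $\gamma$ be a geodesic from $p$ to $q$, and let $o\in M$. Then there is a point $m$ on $\gamma$ with
\[
d(o,p)=d(o,m)+d(m,p),\qquad d(o,q)=d(o,m)+d(m,q).
\]
\end{lemma}
\begin{proof}
We use the notation of Lemma~\ref{lem:length}. Let $r_0=r(x_0)$ be the minimum of $r$, and put $m=\gamma(x_0)$. Both claimed equalities hold with $\leq$, and their right sides add up to $\ell+2r_0$. So it suffices to show that
\begin{equation}\label{eq:tripod}
\ell+2r_0\leq r(0)+r(1).
\end{equation}
If $r_0=0$, this is the triangle inequality. Let $r_0>0$. The quadratic form \eqref{eq:form} has determinant $r^2\beta$, and it is degenerate by Lemma~\ref{lem:noplane}. So $\beta=0$ almost everywhere. Apply the last statement of Lemma~\ref{lem:length} with $\tau=r_0/r$. Since $\tau r$ is constant, the points $f(\tau(0),0)$ and $f(\tau(1),1)$ are at distance zero. The first is at distance $r(0)-r_0$ from $p$, and the second is at distance $r(1)-r_0$ from $q$. The triangle inequality now gives \eqref{eq:tripod}.
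\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:gap}]
By \eqref{eq:mm} and Strassen's duality, $\sigma\leq\omega c^*$. Every $n\times n\times n$ tensor $T$ satisfies $F(T)\leq n^\sigma\leq F(\unit{n,n,n})^{\sigma/2}$, so $2c^*\leq\sigma$. The tensor $\unit{2,2,2}$ shows that $\sigma\geq\omega/2$. Together,
\[
\max\{2c^*,\omega/2\}\leq\sigma\leq\omega c^* .
\]
So in each case the statement about $\sigma$ follows from the statement about $c^*$.

We know that $1/2\leq c^*\leq1/\sqrt3$. Suppose that $c^*<1/\sqrt3$. Let $F\in\Delta(\FF,3)$, and apply Lemma~\ref{lem:tripod} in a hull of $F$ to leg $1$ and a geodesic from leg $2$ to leg $3$. The resulting point $m$ satisfies
\[
d(m,1)+d(m,2)+d(m,3)=\tfrac12\,(d_{12}+d_{13}+d_{23}).
\]
By Lemma~\ref{lem:star}(b), $F(T)\leq F(\unit{n,n,n})^{1/2}$ for every $n\times n\times n$ tensor $T$. Hence $c^*=1/2$.

For the last claim, assume (a) and let $F\in\Delta(\FF,4)$. In a hull of $F$, let $\gamma$ be a geodesic from leg $1$ to leg $4$, of length $\ell=d_{14}$. For $i=2,3$, let $\gamma(x_i)$ be the point that Lemma~\ref{lem:tripod} gives for leg $i$, and let $r_i$ be its distance to leg $i$. If $x_2\leq x_3$, then
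\[
d_{13}+d_{24}=(x_3\ell+r_3)+\bigl((1-x_2)\ell+r_2\bigr)=\ell+\bigl(r_2+(x_3-x_2)\ell+r_3\bigr)\geq d_{14}+d_{23}.
\]
If $x_3\leq x_2$, then in the same way $d_{12}+d_{34}\geq d_{14}+d_{23}$. So in case (a), no $F\in\Delta(\FF,4)$ satisfies the strict inequality in the theorem.
\end{proof}

\section{Discussion and open problems}

\begin{itemize}
\item \textbf{The exact worst-case exponent.} Theorem~\ref{th:gap} leaves two cases, and one spectral point of order four that violates the four-point condition of tree metrics would decide between them. The functionals announced in \cite{Ope26b} are natural candidates. Case (b) would make the asymptotic rank conjecture false by a polynomial margin, even if $\omega=2$. It would determine $c^*$, but not $\sigma$ unless $\omega=2$, because the spectral points for which our reduction is tight need not be those that attain $\omega$. Is $\sigma=\omega/\sqrt3$?

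\item \textbf{Size of the sublevel sets.} Consider the complex $r\times r\times r$ tensors of asymptotic rank at most $r$, which form a variety by \cite{CHNVZ}. By Theorem~\ref{th:main}, this variety contains a linear space of dimension $\lfloor r^{\sqrt3/\omega}\rfloor^3$. With $\omega\leq9/4$, this is at least $r^{2.3}$ for large $r$. The tensors of border rank at most $r$ form a variety of dimension less than $3r^2$. So the polynomials of \cite{CHNVZ} vanish on a far larger set than the equations for border rank do. How fast does the dimension of this set grow?

\item \textbf{Explicit restrictions.} Strassen's reduction needs only the third Kronecker power. Our proof uses Zorn's lemma and differentiation almost everywhere, and we have not extracted from it a bound on the power that is needed. Its only algebraic ingredient is the explicit identity of Lemma~\ref{lem:identity}, so a finite construction with an explicit rate of convergence should be possible.

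\item \textbf{Discreteness from below.} Our gap concerns an exponent taken over all formats. The question of \cite{CHNVZ}, whether asymptotic rank takes only finitely many values in each fixed format, is not settled by our results.
\end{itemize}

\begin{thebibliography}{CHNVZ25}

\bibitem[AL26]{AL26} J.~Alman and B.~Li. Asymptotic rank speedup theorems, revisited. arXiv:2605.21738, 2026.

\bibitem[ALP26]{ALP26} J.~Alman, B.~Li and K.~Pratt. The edge of the asymptotic spectrum of tensors. arXiv:2604.01386, 2026.

\bibitem[BCK+26]{BCK26} C.~Brand, R.~Curticapean, P.~Kaski, B.~Li, I.~Orzel, T.~Seppelt and J.~Wang. Beyond bilinear complexity: what works and what breaks with many modes? arXiv:2602.11975, 2026.

\bibitem[BCS97]{BCS97} P.~B\"urgisser, M.~Clausen and M.~A.~Shokrollahi. \emph{Algebraic Complexity Theory}. Springer, 1997.

\bibitem[Ber90]{Ber90} V.~G.~Berkovich. \emph{Spectral Theory and Analytic Geometry over Non-Archimedean Fields}. American Mathematical Society, 1990.

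\bibitem[BH99]{BH99} M.~R.~Bridson and A.~Haefliger. \emph{Metric Spaces of Non-Positive Curvature}. Springer, 1999.

\bibitem[BT26]{BT26} D.~Bryant and P.~Tupper. Euclidean tensor geometry and diversity theory. arXiv:2612.34058, 2026.

\bibitem[CHNVZ25]{CHNVZ} M.~Christandl, K.~Hoeberechts, H.~Nieuwboer, P.~Vrana and J.~Zuiddam. Asymptotic tensor rank is characterized by polynomials. STOC 2025; arXiv:2411.15789.

\bibitem[HR18]{HR18} G.~H.~Hardy and S.~Ramanujan. Asymptotic formulae in combinatory analysis. \emph{Proc. London Math. Soc.} (2) 17 (1918), 75--115.

\bibitem[Hru24]{Hru24} P.~Hrube\v s. A subquadratic upper bound on sum-of-squares composition formulas. CCC 2024.

\bibitem[Kir94]{Kir94} B.~Kirchheim. Rectifiable metric spaces: local structure and regularity of the Hausdorff measure. \emph{Proc. Amer. Math. Soc.} 121 (1994), 113--123.

\bibitem[KM25]{KM25} P.~Kaski and M.~Micha{\l}ek. A universal sequence of tensors for the asymptotic rank conjecture. ITCS 2025.

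\bibitem[Lee26]{Lee26} K.~Lee. Asymptotic rank bounds: a numerical census. arXiv:2601.08119, 2026.

\bibitem[Mac95]{Mac95} I.~G.~Macdonald. \emph{Symmetric Functions and Hall Polynomials}. Second edition, Oxford University Press, 1995.

\bibitem[Ope26a]{Ope26a} OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, \url{github.com/openai/math}, October 2026.

\bibitem[Ope26b]{Ope26b} OpenAI. Euclidean geometry in the asymptotic spectrum of tensors. Manuscript, November 2026, as described in \cite{BT26}.

\bibitem[RCSP26]{Ring26} \emph{A refutation of \#ETH via ring CSPs, and its algorithmic consequences}. Preprint, arXiv:2612.34699, 2026.

\bibitem[Str87]{Str87} V.~Strassen. Relative bilinear complexity and matrix multiplication. \emph{J. Reine Angew. Math.} 375/376 (1987), 406--443.

\bibitem[Str88]{Str88} V.~Strassen. The asymptotic spectrum of tensors. \emph{J. Reine Angew. Math.} 384 (1988), 102--152.

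\bibitem[VXXZ24]{WXXZ24} V.~Vassilevska Williams, Y.~Xu, Z.~Xu and R.~Zhou. New bounds for matrix multiplication: from alpha to omega. SODA 2024.

\bibitem[VZ26]{VZ26} P.~Vrana and J.~Zuiddam. The asymptotic spectrum of tensors is connected. arXiv:2611.34664, 2026.

\end{thebibliography}
\end{document}
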